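# Adam's Flattest Minima Recover ReLU Networks and SGD's Do Not: An Exponential Separation Between Two Notions of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, SGD is biased toward minima with a small Hessian trace $\operatorname{tr}H$, while Adam is biased toward minima with small $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. A statistical benefit of the second bias was known only for diagonal linear networks. We compare the two for two-layer ReLU networks with biases and unrestricted width, on $n$ Gaussian inputs in $\mathbb R^d$ labeled by a finite teacher network. Once $n$ is linear in $d$, every interpolant that minimizes Adam's functional equals the teacher, apart from neurons that never fire on the data. In contrast, every trace minimizer with polynomially bounded weights has test error at least of order $(\log n)^{-7/2}$ until $n$ is exponential in $d$. The transition occurs at the trace itself: minimizing $\operatorname{tr}(\operatorname{Diag}(H)^q)$ gives exact recovery from polynomially many samples for every $q\in[1/2,1)$. We also prove a generalization bound for pruned networks under arbitrary data distributions. It involves neither the width nor any weight norm, and it is tight up to logarithmic factors.

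## 1 Introduction

An overparameterized network can fit its training data in many ways, and a classical proposal is that the flat solutions are the ones that generalize (Hochreiter and Schmidhuber, 1997). The relevant meaning of flatness depends on the optimizer. Near a manifold of minimizers, SGD with label noise decreases the trace of the Hessian $H$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In the same regime, Adam decreases $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ (Li et al., 2025).

The statistical value of the trace is fragile. Wen et al. (2023) asked whether all flattest minima generalize, and showed that the answer turns negative as soon as a two-layer ReLU network has biases. Much less is known about Adam's functional. Li et al. (2025) show that it helps in sparse regression with diagonal linear networks, and they observe no advantage in deep matrix factorization. Both models are linear in the input. This leaves the following question open.

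> *Do the minima that are flattest for Adam generalize in nonlinear networks, and can they do so when the minima that are flattest for SGD do not?*

We answer both parts affirmatively for two-layer ReLU networks. The difference comes from neurons that fire on a single example. Up to normalization, such a neuron adds $1/n$ to the trace, so memorizing the whole sample has bounded cost. It adds $1/\sqrt n$ to Adam's functional, so the same strategy costs $\sqrt n$.

### 1.1 Contributions

We study the functionals $\operatorname{tr}(\operatorname{Diag}(H)^q)$, which range from Adam ($q=1/2$) to SGD ($q=1$).

1. For $q<1$, all flattest interpolants recover the teacher exactly, whatever the student's width (Theorem 3.2). With a linear skip connection this holds for every non-affine finite teacher. Without one, it holds under explicit conditions on the teacher. For Adam the sample size is linear in $d$, which is optimal.

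2. For $q=1$, each neuron of every flattest interpolant fires on at most $d+1$ examples. Such a network can reach test error $\varepsilon$ only with weights exponentially large in $\varepsilon^{-2/7}$ (Theorem 3.3). If ties are broken by Euclidean norm, the two rules are exponentially separated (Corollary 3.4).

3. For arbitrary data, the risk of a pruned interpolant is at most its normalized sharpness times $\widetilde O((d/n)^{1-q})$, plus $\widetilde O(d/n)$. This rate cannot be improved (Theorem 3.5). It yields a guarantee for all minima that are stable under a frozen adaptive preconditioner (Corollary 3.6).

The two sides of the separation require different arguments.

**From a quasi-norm bound to exact sparsity.** Adam's functional is an $\ell^{1/2}$ quasi-norm over neurons, with weights that are discontinuous and nearly vanish on rarely active neurons. We locate the teacher's kinks by a random finite-difference test that is insensitive to such neurons. We then show that moving a teacher neuron by $\Delta$ saves at most about $\Delta^{2/3}$, while restoring interpolation costs at least about $\Delta^{q}$.

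**A lower bound for all trace minimizers.** Earlier work exhibits one bad minimizer. We show that every minimizer keeps all its kinks away from the teacher's. Averaging over the directions parallel to a teacher hyperplane smooths out these distant kinks, and an oscillating test function detects the missing one.

### 1.2 Related Work

**Flattest minima.** Trace minimizers recover the ground truth in several low-rank models (Ding et al., 2024) and generalize in bias-free two-layer ReLU networks (Wu and Su, 2023; Wen et al., 2023). With biases, Wen et al. (2023) construct both a memorizing and a generalizing trace minimizer for XOR. We use their computation of the minimal trace. Vardhan et al. (2026) give positive results for Gaussian multi-index data under a conditioning assumption on the hidden features, and discuss an extension to biases. Theorem 3.3 shows that the conclusion fails when the trace is minimized over all networks with biases.

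**Stability and rarely active neurons.** The top Hessian eigenvalue controls a data-weighted path norm (Mulayoff et al., 2021; Nacson et al., 2023). Liang et al. (2025, 2026) show that neurons supported on small caps escape this control and cause a curse of dimensionality, which they call neural shattering. Our memorizing networks use neurons of this kind.

**Adam versus SGD.** Our functionals come from Li et al. (2025); see also Zhang et al. (2026). Analyses of training trajectories on specific classification distributions have favored gradient descent (Zou et al., 2023) or Adam (Vasudeva et al., 2025). They do not concern the sharpness bias.

**Sparse networks and identifiability.** Nakhleh and Nowak (2025) show that an $\ell^p$ path penalty selects sparsest interpolants for sufficiently small, data-dependent $p$. Our exponent is fixed by the optimizer. That concave penalties exclude small coefficients is classical (Chen et al., 2010). Overparameterized teacher recovery is studied by Akiyama and Suzuki (2021) and by Zhou et al. (2021), who also locate teacher neurons with test functions. Finding kinks by finite differences is standard in model extraction (Carlini et al., 2020).

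## 2 Preliminaries, Notation, and Problem Setup

**Notation.** Let $D=d+1$ and $\tilde x=(1,x)=(x^{(0)},\dots,x^{(d)})$. We write $\gamma=\mathcal N(0,I_d)$, and $P_n$ for the average over the training sample. The norms $\|\cdot\|$ and $\|\cdot\|_n$ are those of $L^2(\gamma)$ and $L^2(P_n)$. For an affine function, $\|\cdot\|$ is the Euclidean norm of its coefficients. An affine function $z(x)=u^\top x-t$ is *normalized* if $\|u\|_2=1$, and we set $\operatorname{dist}(z,z')=\min_\pm\|z\pm z'\|$. The letters $c,C$ denote positive absolute constants, and $C_q$ depends only on $q$. Their values may change between occurrences.

**Neural networks.** With $\phi(t)=\max\{t,0\}$, we consider
$$f_\theta=\sum_{k=1}^K g_k+\ell,\qquad g_k=v_k\,\phi(z_k),\qquad z_k(x)=w_k^\top x-b_k,\qquad \ell\in\mathcal A .$$
In the *plain* architecture, $\mathcal A$ consists of the constants. In the *skip* architecture, it consists of all affine functions. We call $\theta$ an *interpolant* if $f_\theta(x_i)=y_i$ for all $i$. A neuron is *dead* if $z_k(x_i)\le0$ for all $i$, and *live* otherwise. We write $\mathcal F_s$ for the functions that are sums of at most $s$ neurons and an affine function.

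**Sharpness.** Let $H(\theta)=P_n[\nabla_\theta f_\theta\nabla_\theta f_\theta^\top]$, with $\phi'(0)=0$. This is the Hessian of $\frac12P_n(f_\theta-y)^2$ at any interpolant with no zero preactivation. The diagonal entries belonging to $\ell$ do not depend on $\theta$. Removing them from $\operatorname{tr}(\operatorname{Diag}(H)^q)$ leaves
$$S_q(\theta)=\sum_{k=1}^K\Big[\|\phi(z_k)\|_n^{2q}+|v_k|^{2q}\sum_{l=0}^d A_l(z_k)^q\Big],\qquad A_l(z)=P_n\big[\mathbf 1\{z>0\}(x^{(l)})^2\big].\tag{1}$$
An interpolant is *$q$-flattest* if it minimizes $S_q$ among interpolants of width $K$.

For smooth losses, Li et al. (2025) derive this functional as the label-noise regularizer of the Adam variant that divides by the second moment raised to the power $1-q$, with the stabilizing constant neglected. As in work on the trace, we study the minimizers of the functional itself.

**Teachers.** In Sections 3.1 and 3.2, the $x_i$ are i.i.d. from $\gamma$ and $y_i=f^*(x_i)$, where
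$$f^*=\sum_{j=1}^m a_j^*\phi(z_j^*)+\ell^*,\qquad z_j^*(x)=u_j^\top x-t_j\ \text{ normalized},\qquad \ell^*\in\mathcal A,\quad m\ge1.$$

**Definition 2.1.** For $\Lambda\ge2$, the teacher is *$\Lambda$-regular* if $m$, $\|\ell^*\|$, $|a_j^*|$, $1/|a_j^*|$ and $e^{t_j^2}$ are all at most $\Lambda$, and $\operatorname{dist}(z_i^*,z_j^*)\ge1/\Lambda$ for $i\ne j$. In the plain architecture we also require $t_j\ge0$ for all $j$, and $\|\sum_{j\in I}a_j^*u_j\|_2\ge1/\Lambda$ for all nonempty $I\subseteq[m]$.

Since $\phi(-z)=\phi(z)-z$, every non-affine finite network is regular for some $\Lambda$ in the skip architecture. The plain case covers, for example, all teachers with linearly independent directions and nonnegative thresholds.

## 3 Main Results

We first remove the rescaling symmetry of the ReLU. For affine $z$, define
$$N(z)=\|\phi(z)\|_n\Big(\frac1D\sum_{l=0}^dA_l(z)^q\Big)^{1/(2q)},\qquad c_k=|v_k|N(z_k),\qquad \omega(x)=\frac{\|\tilde x\|_1}{D}.$$
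The map $N$ is positively homogeneous. We call $c_k$ the *size* of neuron $k$.

**Proposition 3.1.** *Let $q\in[1/2,1]$. The $k$th term of (1) is at least $2\sqrt D\,c_k^q$. If $c_k>0$, equality holds after a rescaling of $(v_k,z_k)$ that preserves $g_k$. Moreover, $c_k\ge P_n[\omega|g_k|]$.*

The proof is in Appendix B. After optimal rescaling, sharpness is an $\ell^q$ penalty on neuron sizes, and this penalty is strictly concave exactly when $q<1$.

### 3.1 Adam's Flattest Minima Recover the Teacher

**Theorem 3.2.** *Fix $q\in[1/2,1)$, $\delta\in(0,1)$ and a $\Lambda$-regular teacher in either architecture. Put $\Gamma=\Lambda/\delta$ if $q<2/3$, and $\Gamma=\Lambda d/\delta$ otherwise. If $n\ge\Gamma^{C_q}d$, then with probability at least $1-\delta$ the following hold for all widths $K\ge m$.*

*(a) A $q$-flattest interpolant exists. Each one has exactly $m$ live neurons, and after its dead neurons are deleted it equals $f^*$ on $\mathbb R^d$.*

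*(b) Let $\theta$ be an interpolant whose sharpness is at most $1+\varepsilon$ times the minimum, with $\varepsilon\le\Gamma^{-C_q}$. Then $m$ of its neurons, together with $\ell$, form a function $F$ with $\|F-f^*\|\le\Gamma^{C_q}\varepsilon^{1/q}$.*

The proof is in Appendix C. For Adam, the sample size is $d\cdot\mathrm{poly}(\Lambda/\delta)$. The factor $d$ is necessary, because fewer than $d$ labels do not determine even one weight vector. Dead neurons affect neither the loss nor $H$, so no curvature criterion can control them. Breaking ties by norm sets them to zero.

### 3.2 SGD's Flattest Minima Do Not

**Theorem 3.3.** *Fix a $\Lambda$-regular teacher in either architecture. Let $\Lambda^Cd\le n\le e^{d/50}$ and $K\ge n$. With probability at least $1-Ce^{-cd}$, a $1$-flattest interpolant exists and the following hold.*

*(a) In every $1$-flattest interpolant, each neuron fires on at most $d+1$ examples.*

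*(b) Every $1$-flattest interpolant satisfies*
$$\|f_\theta-f^*\|^2\ge\Lambda^{-C}\big(\log(2+\|\theta\|_2)\big)^{-7/2}.$$
*The same bound holds after deleting any set of its neurons.*

*(c) Some $1$-flattest interpolant has $\|\theta\|_2\le n^C$, has all its dead neurons equal to zero, and satisfies $\|f_\theta-f^*\|^2\ge\Lambda^{-C}$.*

The proof is in Appendix D. To compare the two rules on equal terms, let $\hat\theta_q$ be any $q$-flattest interpolant of least Euclidean norm. One exists whenever the minimum of $S_q$ is attained, since $S_q$ is lower semicontinuous. Its dead neurons vanish, and part (c) gives $\|\hat\theta_1\|_2\le n^C$. The two theorems therefore give the following separation.

**Corollary 3.4.** *If $(\Lambda/\delta)^Cd\le n\le e^{d/50}$ and $K\ge n$, then with probability at least $1-\delta-Ce^{-cd}$,*
$$f_{\hat\theta_{1/2}}=f^*\qquad\text{and}\qquad\|f_{\hat\theta_1}-f^*\|^2\ge\Lambda^{-C}(\log n)^{-7/2}.$$

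This holds already for the single neuron $f^*(x)=\phi(x^{(1)})$, for which $\Lambda=2$.

### 3.3 A Tight Generalization Bound for Arbitrary Data

Now let $(x_i,y_i)$ be i.i.d. from any distribution, with $n\ge2$. Let $\omega_0>0$ be an almost sure lower bound on $\omega(x)$. One can always take $\omega_0=1/D$, and $\omega_0=1$ on the hypercube. Define
$$R(f)=\mathbb E\min\{|f(x)-y|,1\},\qquad \bar S_q=\frac{S_q}{2\sqrt D\,\omega_0^q},\qquad\tau=\frac{D\log^2n+\log(2/\delta)}n,$$
and let $\hat R$ be the empirical version of $R$. The *pruned network* $f_\theta^\flat$ is obtained by deleting every neuron with $P_n|g_k|\le\tau$.

**Theorem 3.5.** *Let $q\in[1/2,1]$.*

*(a) With probability at least $1-\delta$, every $\theta$ of every width satisfies*
$$R(f_\theta^\flat)\le2\hat R(f_\theta)+C\big(\bar S_q(\theta)\,\tau^{1-q}+\tau\big).$$

*(b) Let $C\log n\le d\le n$ and $d/n\le p\le1/2$. There is a distribution with uniform inputs on $\{\pm1\}^d$ under which every function has risk at least $p$, and yet, with probability at least $1/2$, some interpolant satisfies*
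$$\bar S_q(\theta)\Big(\frac d{n\log n}\Big)^{1-q}\le Cp.$$

The proof is in Appendix E. As an example, the XOR problem of Wen et al. (2023) has a four-neuron interpolant with $\bar S_{1/2}\le4$. On the distribution where they show that the trace fails, every pruned $\frac12$-flattest interpolant therefore has risk $\widetilde O(\sqrt{d/n})$.

The bound also applies to minima that are merely stable. At an interpolant, with label noise of variance $\sigma^2$ and i.i.d. batches of size $B$, the gradient coordinates have second moments $\sigma^2H_{ii}/B$. Restrict to the coordinates with $H_{ii}>0$, and freeze the preconditioner at $Q=(\sigma^2\operatorname{Diag}(H)/B)^{1-q}$. Let $H_t$ be the minibatch version of $H$. We call $\theta$ *stable* at step size $\eta$ if the recursion $e_{t+1}=(I-\eta Q^{-1}H_t)e_t$ keeps $\mathbb E\|e_t\|_2^2$ bounded for every $e_0$.

**Corollary 3.6.** *Every stable interpolant has $S_q(\theta)\le2B^q\sigma^{2(1-q)}/\eta$. In particular, for $q=1/2$ and inputs on the hypercube, with probability at least $1-\delta$ all stable interpolants satisfy*
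$$R(f_\theta^\flat)\le C\,\frac{\sigma\sqrt B}{\eta}\sqrt{\frac{\log^2n+\log(2/\delta)}n}+C\tau .$$

## 4 Discussion and Conclusion

Whether the flattest minima of a two-layer ReLU network with biases generalize depends on how curvature is summed over coordinates. The trace is minimized by splitting the sample among rarely active neurons. Every power in $[1/2,1)$ makes this splitting expensive and identifies the teacher.

Our theorems describe minimizers and linearly stable points. They do not show that Adam or SGD reaches a global minimizer of its functional, and the existing derivations of these functionals assume smooth losses. The separation uses Gaussian inputs and realizable labels, and we have not optimized the large exponent $C_q$. Exact recovery for other input distributions and for deeper networks remains open.

## A Overview of the Proofs

**Theorem 3.2.** An interpolant that is as flat as the teacher is well approximated by its $s$ largest neurons, with $s$ independent of the width. A short random segment across a teacher hyperplane shows that the neurons near this hyperplane carry almost its full amplitude. Concavity then forces one neuron to dominate near each hyperplane.

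Let $\rho$ be the total cost of the other neurons, and let $\Delta$ be the error of the dominant ones. Interpolation gives $\Delta\lesssim\rho^{1/q}$, and optimality gives $\rho\lesssim\Delta^\alpha$ for some $\alpha>q$. Since $\rho$ is small, it must vanish.

**Theorem 3.3.** The trace attains its minimum only if each neuron satisfies one equation per example on which it fires. This limits its activity and moves its hyperplane away from the origin. A test function then separates such networks from the teacher.

**Theorem 3.5.** The $\ell^q$ bound controls both the number of neurons that survive pruning and the total contribution of the others. The lower bound memorizes about $d/\log n$ labels with each neuron.

Standard facts are collected in Appendix F. Throughout, $\gamma_1$ denotes the standard normal density.

## B Proof of Proposition 3.1: Sharpness as a Quasi-Norm

The two summands in the $k$th term of (1) have product $Dc_k^{2q}$, so AM–GM gives the lower bound. Replacing $(v_k,z_k)$ by $(v_k/\lambda,\lambda z_k)$ multiplies them by $\lambda^{2q}$ and $\lambda^{-2q}$. They can thus be made equal when $c_k>0$.

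Since $2q\ge1$, the power mean inequality and Cauchy–Schwarz give
$$N(z)\ge\frac1D\sum_l\|\phi(z)\|_n\sqrt{A_l(z)}\ge\frac1D\sum_lP_n\big[\phi(z)|x^{(l)}|\big]=P_n[\omega\phi(z)].\qquad\square$$

## C Proof of Theorem 3.2: Exact Recovery

### C.1 Probing a Teacher Hyperplane

Fix a teacher neuron and write $z_j^*=u^\top x-t$. Let $X_0\sim\mathcal N(tu,I-uu^\top)$, which is a Gaussian point on its hyperplane. For a normalized $z'=u'^\top x-t'$, put $\beta=u^\top u'$. Then $z'(X_0)\sim\mathcal N(\mu,\varsigma^2)$, where $\mu=\beta t-t'$ and $\varsigma^2=1-\beta^2$. We have
$$\operatorname{dist}(z',z_j^*)\le2\Lambda(\varsigma+|\mu|).\tag{2}$$
To see this, change the sign of $z'$ if necessary so that $\beta\ge0$. Then $\|u-u'\|_2\le\sqrt2\,\varsigma$ and $|t-t'|\le|\mu|+\varsigma|t|$.

For $0<h\le1/4$, let $U$ be uniform on $[h,2h]$ and independent of $X_0$. The *probe* consists of the four points $X_0\pm Uu$ and $X_0\pm2Uu$. For a function $\Psi$, write $\psi(\zeta)=\Psi(X_0+\zeta u)$ and define
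$$\mathsf A\Psi=[\psi(2U)-\psi(U)]-[\psi(-U)-\psi(-2U)],$$
$$\mathsf B\Psi=[2\psi(U)-\psi(2U)]-[2\psi(-U)-\psi(-2U)].$$
Both vanish when $\psi$ is affine on $[-4h,4h]$.

We say that a normalized $z'$ *cuts* the probe if $|z'(X_0)|\le4h$. If it does not, then $\mathsf A\phi(z')=\mathsf B\phi(z')=0$. In all cases $|\mathsf A\phi(z')|\le U$, because the two slopes of $\phi(z')$ along $u$ differ by at most one. Also, $\mathsf A\phi(z_j^*)=U$.

**Lemma C.1.** *(i) The probability that some probe point lies in a set $E$ is at most $28\Lambda\gamma(E)/h$.*

*(ii) Let $\vartheta,r\in(0,1]$, let $\operatorname{dist}(z',z_j^*)\ge r$, and put $\pi(z')=\gamma(z'>1)$. Then*
$$\mathbb P(z'\text{ cuts the probe})\le\Lambda^{C/\vartheta}\,\frac hr\,\pi(z')^{1-\vartheta}.$$

*Proof.* (i) Each of the four offsets has density at most $1/h$ and lies in $[-1,1]$. On this interval, $\gamma_1(t+\zeta)\ge1/(7\Lambda)$. So each probe point has density at most $7\Lambda/h$ with respect to $\gamma$.

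(ii) By (2) and Lemma F.3(a), the probability is at most $C\Lambda h/r$. If $t'\le|t|+2$, then $\pi(z')\ge\gamma_1(|t|+4)\ge c/\Lambda$, and the claim follows.

Suppose that $t'>|t|+2$. A cut requires $u'^\top X_0\sim\mathcal N(\beta t,\varsigma^2)$ to fall in an interval of length $8h$, at distance at least $t'-1-|t|\ge1$ from its mean. At such distances the density increases with $\varsigma\in(0,1]$, and a cut is impossible if $\varsigma=0$. The probability is therefore at most $8h\gamma_1(a-b)$, where $a=t'+2$ and $b=|t|+3$. Since $(a-b)^2\ge(1-\vartheta)a^2-b^2/\vartheta$,
$$\gamma_1(a-b)\le e^{b^2/(2\vartheta)}\gamma_1(a)^{1-\vartheta}\le\Lambda^{C/\vartheta}\pi(z')^{1-\vartheta}.\qquad\square$$

The next lemma shows that a parameter error is visible on a set whose measure does not depend on $d$.

**Lemma C.2.** *Let $F=\sum_{j=1}^ma_j'\phi(z_j')+\ell$, where $\ell$ is affine, $a_j'\in\mathbb R$, and the $z_j'$ are normalized with $\|z_j'-z_j^*\|\le\Lambda^{-C}$. Put $e_j=a_j'z_j'-a_j^*z_j^*$ and $\Delta=\max_j\|e_j\|$. If $\Delta>0$, then*
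$$\gamma\big(|F-f^*|>\Lambda^{-C}\Delta\big)\ge\Lambda^{-C}.$$

*Proof.* Probe an index $j$ that attains $\Delta$. Take $h=\Lambda^{-C_0}$ with $C_0$ large, and then take the exponent in the hypothesis larger still. Each of the following events has probability at least $0.9$.

- No $z_i^*$ or $z_i'$ with $i\ne j$ cuts the probe. This follows from Lemma C.1(ii) with $\vartheta=1$ and $r=1/(2\Lambda)$.
- $|z_j'(X_0)|\le h/2$. This follows from Markov's inequality and $\mathbb Ez_j'(X_0)^2\le(1+t^2)\|z_j'-z_j^*\|^2$.
- $|e_j(X_0)|\ge c(\mathbb Ee_j(X_0)^2)^{1/2}$. This follows from Lemma F.3(a).

Suppose that all three occur. The slope of $z_j'$ along $u$ is at least $1/2$, so $z_j'$ is nonnegative at the two positive offsets and nonpositive at the two negative ones. On the probe, $\Psi=F-f^*$ thus equals an affine function plus $e_j\mathbf 1\{\zeta>0\}$. Hence $\mathsf A\Psi=U\partial_ue_j$ and $\mathsf B\Psi=e_j(X_0)$.

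The function $e_j-(\partial_ue_j)z_j^*$ is constant along $u$, so
$$\Delta\le|\partial_ue_j|\,\|z_j^*\|+(\mathbb Ee_j(X_0)^2)^{1/2}.$$
It follows that $|\mathsf A\Psi|+|\mathsf B\Psi|\ge ch\Delta/\Lambda$. So with probability at least $0.7$, some probe point has $|\Psi|>ch\Delta/\Lambda$, for a smaller $c$. Lemma C.1(i) completes the proof. $\square$

### C.2 The Sampling Event

Fix $\alpha\in(q,2/3)$ if $q<2/3$, and $\alpha\in(q,1)$ otherwise. For a small $h>0$, put
$$p=\frac{6q}{1-q},\qquad s=\lceil h^{-p}\rceil,\qquad\nu=\frac1{20s^2}.$$
Below, $M$ denotes a quantity of the form $\Gamma^{C_q}$. It may change between occurrences, but **it never depends on $h$, $n$, $K$ or $\theta$**. We impose finitely many conditions of the form $Mh^{a}\le c$, where $a>0$ depends only on $q$. One choice $h=\Gamma^{-C_q}$ satisfies them all. In particular, $s\ge m$.

Let $\chi=\|\tilde x\|_2^2/D$. Each moment of $\chi$ is bounded uniformly in $d$. Define
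$$W_j=\begin{cases}(|z_j^*|^{-\alpha}\chi)^{2/(2-\alpha)},&q<2/3,\\ |z_j^*|^{-\alpha}\chi^{1+\alpha/2},&q\ge2/3.\end{cases}$$
In both cases the power of $1/|z_j^*|$ is less than one. Hölder's inequality therefore gives $\mathbb EW_j\le C_q$. We work on the intersection of four events.

- **(E1)** $\frac12\|e\|\le\|e\|_n\le2\|e\|$ for every affine $e$.
- **(E2)** $|P_n(E)-\gamma(E)|\le\nu$ for all sets $E=\{|\Psi|>\lambda,\ |x^{(l)}|\ge\kappa\}$ with $\Psi\in\mathcal F_{2s}$.
- **(E3)** For $z\in\{\pm z_j^*\}$ and all $l$, the quantities $\|\phi(z)\|_n^2$ and $A_l(z)$ are within a factor $1\pm h$ of their expectations.
- **(E4)** $P_nW_j\le M$ for all $j$.

If $n\ge(\Gamma/h)^{C_q}d$, each event fails with probability at most $\delta/4$. For (E1) this follows from Lemma F.4, for (E2) from Lemmas F.1 and F.2, and for (E4) from Markov's inequality.

For (E3), note that $\pi(z)\ge c/\Lambda$. The expectations are at least $\pi(z)$ and $(\pi(z)/2)^3$ respectively, since $\gamma(|x^{(l)}|<\kappa)\le\kappa$ for $\kappa\le1$. The summands have variance at most $C\Lambda^2$. Chebyshev's inequality and a union bound over $2m(D+1)$ quantities give the claim.

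Define the sizes of the teacher neurons by
$$c_j^*=|a_j^*|N(z_j^*)\ \ \text{(plain)},\qquad c_j^*=|a_j^*|\min_\pm N(\pm z_j^*)\ \ \text{(skip)},$$
and let $J^*=\sum_j(c_j^*)^q$. By Proposition 3.1, some representation of $f^*$ has sharpness $S^*=2\sqrt DJ^*$. By (E3),
$$1/M\le c_j^*\le M,\qquad|a_j^*|N(\pm z_j^*)\ge(1-2h)c_j^*.\tag{3}$$
The second inequality needs an argument only in the plain case. There $t_j\ge0$, so $z_j^*(-x)\le-z_j^*(x)$. By the symmetry of $\gamma$, each expectation in (E3) is at least as large for $-z_j^*$ as for $z_j^*$.

**Lemma C.3.** *On (E1)–(E4), the following hold.*

*(i) For $\Psi\in\mathcal F_{2s}$ and $\lambda>0$, we have $\gamma(|\Psi|>\lambda)\le4\nu+(8P_n[\omega|\Psi|]/\lambda)^{1/2}$.*

*(ii) If $z$ is normalized and $\pi(z)\ge s^{-2}$, then $N(z)\ge\pi(z)/10$.*

*(iii) For $z\in\{\pm z_j^*\}$ and every affine $e$, we have $N(z+e)\ge(1-M\|e\|^\alpha)N(z)$.*

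*Proof.* (i) Let $\kappa=\gamma(|\Psi|>\lambda)/4$. We may assume that $\kappa\ge\nu$. By (E2), $P_n(|\Psi|>\lambda,\ |x^{(l)}|\ge\kappa)\ge4\kappa-\kappa-\nu\ge2\kappa$ for each $l$. Averaging over $l$ gives $P_n[\omega|\Psi|]\ge2\lambda\kappa^2$, which proves the claim.

(ii) By Proposition 3.1, (E2) and Lemma F.3(c),
$$N(z)\ge\frac1D\sum_lP_n(z>1,\ |x^{(l)}|\ge1)\ge0.15\,\pi(z)-\nu\ge\pi(z)/10 .$$

(iii) We may assume that $\|e\|\le1$. On the set $E=\{z>0,\ z+e\le0\}$ we have $|e|\ge|z|$, so $\mathbf 1_E\le|e|^\alpha|z|^{-\alpha}$. If $q<2/3$, Hölder's inequality gives
$$P_n[\mathbf 1_E\chi]\le\|e\|_n^\alpha(P_nW_j)^{1-\alpha/2}\le M\|e\|^\alpha .$$
If $q\ge2/3$, the pointwise bound $|e|\le\|e\|\sqrt{D\chi}$ gives the same conclusion, because $M$ may then depend on $d$.

Put $A_l=A_l(z)\in[1/M,M]$ and $B_l=P_n[\mathbf 1_E(x^{(l)})^2]\le A_l$. Then
$$A_l(z+e)^q\ge(A_l-B_l)^q\ge A_l^q-A_l^{q-1}B_l.$$
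The average of the $B_l$ is $P_n[\mathbf 1_E\chi]$. So the second factor in the definition of $N$ keeps at least a fraction $1-M\|e\|^\alpha$ of its value. The first factor is at least $1/M$, and it decreases by at most $\|e\|_n\le2\|e\|$. $\square$

### C.3 Proof of the Recovery Guarantee

Let $0\le\varepsilon\le h$, and let $\theta$ be an interpolant with $S_q(\theta)\le(1+\varepsilon)S^*$. Order its neurons by decreasing size. By Proposition 3.1,
$$J:=\sum_kc_k^q\le(1+\varepsilon)J^*\le M,\qquad\sum_kc_k\le J^{1/q}\le M.$$
If $w_k\ne0$, write $g_k=a_k\phi(\bar z_k)$ with $\bar z_k$ normalized, so that $c_k=|a_k|N(\bar z_k)$. Neurons with $w_k=0$ are constant, and $\mathsf A$ vanishes on them.

**Step 1: The $s$ largest neurons approximate the teacher.** Since $c_{s+1}^q\le J/s$, we have $\sum_{k>s}c_k\le c_{s+1}^{1-q}J\le Mh^6$. The function $\Psi_s=\sum_{k\le s}g_k+\ell-f^*$ lies in $\mathcal F_{2s}$ and equals $-\sum_{k>s}g_k$ on the sample. Hence $P_n[\omega|\Psi_s|]\le Mh^6$, and Lemma C.3(i) gives
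$$\gamma(|\Psi_s|>h^2)\le Mh^2.\tag{4}$$

**Step 2: Each teacher kink is reproduced by nearby neurons.** Let $r=h^{1/4}$ and
$$I_j=\{k\le s:\ w_k\ne0,\ \operatorname{dist}(\bar z_k,z_j^*)<r\}.$$
These sets are disjoint because $2r<1/\Lambda$. Probe the $j$th hyperplane, and apply Lemma C.1 with $\vartheta=1/(4p)$. For this choice, $\vartheta\le1/2$ and $s^{2\vartheta}\le2h^{-1/2}$. We obtain four estimates.

- By (4), some probe point has $|\Psi_s|>h^2$ with probability at most $Mh$.
- Another teacher neuron cuts the probe with probability at most $Mh$.
- Some $k\le s$ outside $I_j$ with $\pi(\bar z_k)<s^{-2}$ cuts the probe with probability at most $s\cdot Mh^{3/4}s^{-2(1-\vartheta)}\le Mh^{3/4}$.
- The other nonconstant neurons $k\le s$ outside $I_j$ have $|a_k|\le10c_k/\pi(\bar z_k)$ by Lemma C.3(ii). Summing over them,
$$\mathbb E\sum_k|a_k|\mathbf 1\{\bar z_k\text{ cuts}\}\le Mh^{3/4}s^{2\vartheta}\sum_kc_k\le Mh^{1/4}.$$

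By Markov's inequality, some realization avoids the first three events and has the last sum at most $2Mh^{1/4}$. For this realization $|\mathsf A\Psi_s|\le4h^2$. Expanding $\mathsf A\Psi_s$ over neurons and dividing by $U\ge h$ gives
$$\sum_{k\in I_j}|a_k|\ge|a_j^*|-Mh^{1/4}.\tag{5}$$

**Step 3: One neuron dominates each group.** Put $\xi=h^{\alpha/4}$. By (3), (5) and Lemma C.3(iii),
$$\sum_{k\in I_j}c_k\ge(1-M\xi)c_j^*.$$
Subadditivity of $x\mapsto x^q$ gives $\sum_{I_j}c_k^q\ge(1-M\xi)(c_j^*)^q$ for every $j$. The groups are disjoint and $J\le(1+h)J^*$, so we also have $\sum_{I_j}c_k^q\le(1+M\xi)(c_j^*)^q$. The largest neuron $k_j$ in $I_j$ therefore satisfies
$$c_{k_j}^{1-q}\ge\frac{\sum_{I_j}c_k}{\sum_{I_j}c_k^q}\ge(1-M\xi)(c_j^*)^{1-q}.$$
Consequently,
$$\rho:=\sum_{k\notin\{k_1,\dots,k_m\}}c_k^q\le M\xi.\tag{6}$$

**Step 4: The remaining cost controls the error.** Choose signs $\iota_j$ such that $z_j'=\iota_j\bar z_{k_j}$ is within $r$ of $z_j^*$, and put $a_j'=a_{k_j}$. Since $\phi(-z)=\phi(z)-z$, the function $F=\sum_jg_{k_j}+\ell$ has the form required by Lemma C.2. Define $e_j$ and $\Delta$ as in that lemma. Interpolation and Proposition 3.1 give
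$$P_n[\omega|F-f^*|]\le\sum_{k\notin\{k_1,\dots,k_m\}}c_k\le\rho^{1/q}.$$
Since $\nu$ is small, Lemmas C.2 and C.3(i) together imply
$$\Delta\le M\rho^{1/q}.\tag{7}$$
In particular, $\Delta<1/\Lambda$ by (6). Taking the slope of $e_j$ along $u_j$ then shows that $a_j'/a_j^*>0$. It follows that $|a_j'\phi(z_j')-a_j^*\phi(z_j^*)|\le|e_j|$ pointwise.

Now consider the affine function
$$\ell'=F-f^*-\sum_j\big[a_j'\phi(z_j')-a_j^*\phi(z_j^*)\big].$$
By (E1) we have $\|\omega\|_n\le2$, so $P_n[\omega|\ell'|]\le\rho^{1/q}+4m\Delta$. If $\ell'\ne0$, then $\gamma(|\ell'|>c\|\ell'\|)\ge1/2$ by Lemma F.3(a). Lemma C.3(i) thus gives
$$\|\ell'\|\le M\rho^{1/q},\qquad\|F-f^*\|\le\|\ell'\|+m\Delta\le M\rho^{1/q}.\tag{8}$$

In the plain architecture, $\nabla\ell'=-\sum_{j:\iota_j=-1}a_j'\nabla z_j'$. By (6)–(8), this gives $\|\sum_{j:\iota_j=-1}a_j^*u_j\|_2<1/\Lambda$, so regularity forces $\iota_j=1$ for all $j$. In both architectures we therefore have $|a_j^*|N(\iota_jz_j^*)\ge c_j^*$.

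**Step 5: The error controls the remaining cost.** By homogeneity and Lemma C.3(iii),
$$c_{k_j}=|a_j^*|\,N\big(\iota_j(z_j^*+e_j/a_j^*)\big)\ge(1-M\Delta^\alpha)c_j^*.\tag{9}$$
Combining (7) and (9),
$$\rho=J-\sum_jc_{k_j}^q\le\varepsilon J^*+M\rho^{\alpha/q}.$$
Since $\alpha>q$, (6) makes the last term at most $\rho/2$ for small $h$. Hence $\rho\le2\varepsilon J^*$.

Take $\varepsilon=0$. Then $\rho=\Delta=0$, and $F=f^*$ by (8). By (9) and Proposition 3.1, the neurons $k_1,\dots,k_m$ already contribute at least $S^*$ to (1). So $S^*$ is the minimum sharpness, and every other neuron contributes zero to (1) and is dead. This proves (a). Part (b) follows from (8) and $\rho\le2\varepsilon J^*$. $\square$

## D Proof of Theorem 3.3: Failure of the Trace

### D.1 The Structure of Trace Minimizers

For independent $x,x'\sim\gamma$, Chernoff bounds give
$$\mathbb P(\|x\|_2^2<0.6d)\le e^{-d/25},\qquad\mathbb P(x^\top x'\ge d/2)\le(4/3)^{d/2}e^{-d/4}\le e^{-d/10}.$$
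We apply union bounds, Markov's inequality, and Lemmas F.2 and F.4. With probability at least $1-Ce^{-cd}$, (E1) holds together with the following statements.

- $\|x_i\|_2^2\ge0.6d$ and $x_i^\top x_{i'}<d/2$ for all $i\ne i'$.
- The set $\Omega=\bigcup_i\{x:x_i^\top x>d/2\}$ has $\gamma(\Omega)\le e^{-d/50}$.
- Every halfspace $E$ has $\gamma(E)\le P_n(E)+C\sqrt{d/n}$.

We compute the minimum as in Wen et al. (2023). Completing the square in (1) gives
$$S_1(\theta)=2P_n\Big[\|\tilde x\|_2\sum_k|g_k|\Big]+\sum_kP_n\Big[\mathbf 1\{z_k>0\}\big(z_k-|v_k|\|\tilde x\|_2\big)^2\Big].\tag{10}$$
For an interpolant, the first term is at least
$$S_{\min}:=2\min_{\ell\in\mathcal A}P_n\big[\|\tilde x\|_2|y-\ell|\big].$$
Let $\ell_0$ attain this minimum and put $r_i=y_i-\ell_0(x_i)$. Use one neuron for each example:
$$v_i=\operatorname{sign}(r_i)\sqrt{\frac{|r_i|}{\|\tilde x_i\|_2}},\qquad z_i(x)=|v_i|\,\|\tilde x_i\|_2\,\frac{x_i^\top x-d/2}{\|x_i\|_2^2-d/2}.$$
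Set all other neurons to zero, and call the resulting parameter $\theta_0$. Neuron $i$ vanishes at every example other than $x_i$, where it takes the value $r_i$. So $\theta_0$ interpolates, and $S_1(\theta_0)=S_{\min}$ by (10).

**Proof of (a).** For every minimizer, the second term of (10) vanishes. Hence $z_k(x_i)=|v_k|\|\tilde x_i\|_2$ whenever neuron $k$ fires on $x_i$. For a live neuron, this is a nontrivial linear equation in the vector $(\tilde x_i,\|\tilde x_i\|_2)\in\mathbb R^{d+2}$.

Any nonzero linear functional of $(\tilde x,\|\tilde x\|_2)$ is a nonzero analytic function of $x$, so it vanishes only on a null set. By induction, any $d+2$ of these vectors are almost surely linearly independent. A neuron can therefore fire on at most $d+1$ examples.

**Proof of (c).** By (E1), $P_n\|\tilde x\|_2^2\le4D$, and regularity gives $|y_i|\le\Lambda^C\|\tilde x_i\|_2$. Comparing $\ell_0$ with the zero function shows that $|r_i|\le4nD\Lambda^C$. Then (E1) bounds $\|\ell_0\|$, and the formulas above give $\|\theta_0\|_2\le n^C$. A neuron of $\theta_0$ is dead only if it is zero.

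Outside $\Omega$, the network equals $\ell_0$. Lemma C.2 with $a_j'=0$ and $z_j'=z_j^*$ gives $|\ell_0-f^*|>\Lambda^{-C}$ on a set of measure at least $\Lambda^{-C}$. Since $\gamma(\Omega)\le1/n$ and $n$ exceeds a sufficiently large power of $\Lambda$, at least half of this measure lies outside $\Omega$. This proves (c).

### D.2 Distant Kinks Require Exponential Weights

**Proof of (b).** By (a), every neuron of a minimizer has
$$\gamma(z_k>0)\le D/n+C\sqrt{d/n}<\gamma_1(|t_1|+2).$$
If $w_k\ne0$, the threshold of $\bar z_k$ thus exceeds $|t_1|+1$, so $\operatorname{dist}(\bar z_k,z_1^*)\ge1$. After deleting any set of student neurons, the error can therefore be written as
$$\Psi=-a_1^*\phi(z_1^*)+\sum_ka_k'\phi(z_k')+\text{an affine function}.$$
The sum includes the other teacher neurons. Each $z_k'$ is normalized, with $\operatorname{dist}(z_k',z_1^*)\ge1/\Lambda$, and $\sum_k|a_k'|\le A:=\|\theta\|_2^2+\Lambda^2$.

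Use the notation of Appendix C.1 for $j=1$, and put
$$b=\frac1{4\Lambda^2},\quad L=\log(2\Lambda A),\quad\lambda=\frac b{2\sqrt L},\quad\kappa=\frac b{\lambda^2},\quad T(\zeta)=\cos(\kappa\zeta)\,e^{-\zeta^2/(2\lambda^2)}.$$
Define the linear functional
$$\mathsf T\Psi=\mathbb E\int T''(\zeta)\,\Psi(X_0+\zeta u)\,d\zeta .$$
Integration by parts shows that $\mathsf T$ vanishes on affine functions and that $\mathsf T\phi(z_1^*)=T(0)=1$.

Consider one of the functions $z'=z_k'$. If $\beta=0$, then $\mathsf T\phi(z')=0$. Otherwise $\mathsf T\phi(z')=|\beta|\,\mathbb ET(Z)$, where $Z=-z'(X_0)/\beta$. Write $Z\sim\mathcal N(\mu_0,\varsigma_0^2)$. By (2), $|\mu_0|+\varsigma_0\ge2b$. A Gaussian integral gives
$$|\mathbb ET(Z)|\le\exp\Big(-\frac{\mu_0^2+\kappa^2\lambda^2\varsigma_0^2}{2(\lambda^2+\varsigma_0^2)}\Big)\le\exp\Big(-\frac{b^2}{4\lambda^2}\Big)=e^{-L}.$$
For the second inequality, use the second term of the numerator if $\varsigma_0\ge\lambda$. If $\varsigma_0<\lambda\le b$, then $|\mu_0|\ge b$, and the first term suffices. Hence
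$$|\mathsf T\Psi|\ge|a_1^*|-Ae^{-L}\ge\frac1{2\Lambda}.$$

Since $\kappa\lambda\ge1$, we have $|T''(\zeta)|\le2\kappa^2(1+|\zeta|/\lambda)^2e^{-\zeta^2/(2\lambda^2)}$. Cauchy–Schwarz, Lemma F.3(b) and $\lambda\le1/2$ now give
$$|\mathsf T\Psi|^2\le\|\Psi\|^2\int\frac{T''(\zeta)^2}{\gamma_1(t_1+\zeta)}\,d\zeta\le C\Lambda\kappa^4\lambda\,\|\Psi\|^2\le\Lambda^CL^{7/2}\|\Psi\|^2.$$
Finally, $L\le C\Lambda\log(2+\|\theta\|_2)$, which proves (b). $\square$

## E Proof of Theorem 3.5 and Corollary 3.6: General Distributions

### E.1 Upper Bound

By Proposition 3.1, $\sum_k(P_n|g_k|)^q\le\bar S_q$. So the number of neurons that survive pruning is $s\le\bar S_q\tau^{-q}$, and the deleted neurons have $\sum P_n|g_k|\le\bar S_q\tau^{1-q}$. The loss is $1$-Lipschitz, so $\hat R(f_\theta^\flat)\le\hat R(f_\theta)+\bar S_q\tau^{1-q}$.

Apply Lemma F.1 and the second bound of Lemma F.2 to the sets $\{|F(x)-y|>\lambda\}$, with a union bound over $s\le n$. Integrating over $\lambda\in[0,1]$ gives, with probability at least $1-\delta$,
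$$R(F)\le2\hat R(F)+C(s+1)\tau\qquad\text{for all }s\text{ and all }F\in\mathcal F_s .$$
For $s>n$ this is trivial, because $R\le1$. Taking $F=f_\theta^\flat$ proves (a).

### E.2 Lower Bound

Let $y$ be independent of $x$. It equals $1$ or $-1$ with probability $p/2$ each, and equals $0$ otherwise. For any prediction $a$, with $\bar a=\min\{|a|,1\}$, the expected loss is at least $(1-p)\bar a+p-p\bar a/2\ge p$.

By Markov's inequality, at most $4pn$ labels are nonzero with probability at least $3/4$. Condition on such labels. Let $k=\lfloor cd/\log n\rfloor\ge1$, and split the examples with nonzero labels into groups of size at most $k$ with a common label. At most $4pn/k+2\le6pn/k$ groups are needed.

Let $X$ be the matrix whose rows are the inputs in one group. By Lemma F.4, its least singular value is at least $\sqrt d/2$, except with probability $2e^{-cd}$. In that case $w=2X^\top(XX^\top)^{-1}\mathbf 1$ has $\|w\|_2^2\le16k/d$, and $z=w^\top x-1$ equals $1$ on the group. Any other input $x_i$ is independent of $w$, so Hoeffding's inequality gives
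$$\mathbb P(z(x_i)\ge0\mid w)\le e^{-d/(32k)}\le n^{-5}.$$
By a union bound, with probability at least $3/4$ each $\phi(z)$ equals the indicator of its group on the sample.

The signed sum of these neurons interpolates, and each has size at most $k/n$. After rescaling as in Proposition 3.1, we get $\bar S_q\le(6pn/k)(k/n)^q=6p(n/k)^{1-q}$. This proves (b). $\square$

### E.3 Stable Minima

We apply the trace argument of Wu and Su (2023) in preconditioned coordinates. Put $G=Q^{-1/2}H_tQ^{-1/2}$. The second moment of $Q^{1/2}e_t$ evolves under the map $X\mapsto\mathbb E[(I-\eta G)X(I-\eta G)]$, which is self-adjoint on symmetric matrices. Rank-one matrices span this space, so stability makes the powers of the map bounded. Its eigenvalues are therefore at most one.

Testing at $X=I$ gives $\eta\,\mathbb E\operatorname{tr}(G^2)\le2\,\mathbb E\operatorname{tr}G$. Since $G$ has rank at most $B$, we have $\operatorname{tr}(G^2)\ge(\operatorname{tr}G)^2/B$. Jensen's inequality then yields
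$$\frac{2B}\eta\ge\mathbb E\operatorname{tr}G=\Big(\frac B{\sigma^2}\Big)^{1-q}\sum_iH_{ii}^q\ge\Big(\frac B{\sigma^2}\Big)^{1-q}S_q(\theta).$$
The risk bound follows from Theorem 3.5(a). $\square$

## F Technical Lemmas

### F.1 Uniform Convergence

**Lemma F.1.** *The sets $\{(x,y):|\Psi(x)-y|>\lambda,\ |x^{(l)}|\ge\kappa\}$, with $\Psi\in\mathcal F_s$, $\lambda,\kappa\ge0$ and $0\le l\le d$, form a class of VC dimension at most $C(s+1)D\log(s+2)$.*

*Proof.* Put $W=(s+1)D+1$ and take $k\ge W$ points. By Sauer's lemma, the neurons have at most $(ek/D)^{sD}$ joint activation patterns. For a fixed pattern, the $2k$ quantities $\pm(\Psi(x_i)-y_i)-\lambda$ are affine in the $W$ coordinates of $(v_1z_1,\dots,v_sz_s,\ell,\lambda)$. They thus have at most $(2ek/W)^W$ positivity patterns. The coordinate condition has at most $D(k+1)$ patterns. Shattering therefore requires $2^k\le D(k+1)(2ek/D)^{2W}$, which implies the bound. $\square$

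**Lemma F.2** (Boucheron et al., 2005, Section 3 and Theorem 5.1). *Consider a class of VC dimension $V\ge1$ and $n\ge2$ i.i.d. samples from $P$. Each of the following holds uniformly over the class with probability at least $1-\delta$:*
$$|P_n(E)-P(E)|\le C\sqrt{\frac{V+\log(2/\delta)}n},\qquad P(E)\le2P_n(E)+C\,\frac{V\log n+\log(2/\delta)}n .$$

### F.2 Gaussian and Random Matrix Estimates

**Lemma F.3.** *(a) If $Z$ is Gaussian with $\mathbb EZ^2>0$, then $\mathbb P(|Z|\le h)\le Ch/(\mathbb EZ^2)^{1/2}$.*

*(b) We have $\gamma_1(t+\zeta)\ge(2\pi)^{-1/2}e^{-t^2-\zeta^2}$, and $\int_a^\infty\gamma_1\ge\gamma_1(a+1)$ for $a\ge0$.*

*(c) For every halfspace $E$ and every $l$, we have $\gamma(E\cap\{|x^{(l)}|\ge1\})\ge0.15\,\gamma(E)$.*

*Proof.* (a) Let $Z\sim\mathcal N(\mu,\varsigma^2)$. If $\varsigma\ge|\mu|$, bound the density by $1/\varsigma$. Otherwise we may assume that $h\le|\mu|/2$ and $\varsigma>0$. The density on $[-h,h]$ is then at most $\varsigma^{-1}e^{-\mu^2/(8\varsigma^2)}\le C/|\mu|$.

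(b) Use $(t+\zeta)^2\le2t^2+2\zeta^2$ for the first bound, and integrate over $[a,a+1]$ for the second.

(c) The case $l=0$ is trivial. Let $E=\{u^\top x>a\}$. Šidák's inequality (1967) states that two symmetric slabs are positively correlated under a centered Gaussian law, and hence so are their complements. For $a\ge0$, symmetry then gives
$$\gamma(E,\ |x^{(l)}|\ge1)=\tfrac12\gamma(|u^\top x|>a,\ |x^{(l)}|\ge1)\ge0.3\,\gamma(E).$$
For $a<0$, the left side is at least its value at $a=0$, which exceeds $0.15$. $\square$

**Lemma F.4** (Vershynin, 2012, Theorem 5.39). *Let an $n_1\times n_2$ matrix have independent rows with identity second-moment matrix and sub-Gaussian norm bounded by an absolute constant. With probability at least $1-2e^{-ct^2}$, all its singular values lie within $C\sqrt{n_2}+t$ of $\sqrt{n_1}$.*
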